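\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\hn}[1]{\Vert #1\Vert_{\cH}}

\title{Adaptivity Has a Polynomial Price in Kernel Regression\\ and Kernel Bandits, Even on Small Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard confidence bounds for kernel regression widen by a factor of about $\sqrt{\gamma_T}$ when the covariates are chosen adaptively, where $\gamma_T$ is the maximum information gain. An interval at a single covariate can need this factor. Regret, however, depends on the sum of the widths over all rounds, and in low input dimension one might hope to bring this sum down to $\sqrt{T\gamma_T}$. We prove that this is impossible in general. For a smooth stationary kernel on the circle, and for the RBF kernel in dimension $\mathrm{polylog}(T)$, all confidence bounds that are valid under adaptive sampling have a total width that exceeds $\sqrt{T\gamma_T}$ by a power of $T$. So does the regret of KernelUCB with any valid tightening of its bounds, even with two actions per round that are fixed in advance. With adaptive action sets, so does the regret of every algorithm. For the linear kernel, up to logarithms, we obtain total width $d^{2/3}\sqrt T$ on a domain of $d^{4/3}$ points and regret $d^{5/8}\sqrt T$ on a domain of $d^{5/4}$ points. These two rates are tight on these domains, where they are attained by ignoring linearity altogether.
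\end{abstract}

\section{INTRODUCTION}

A confidence bound for sequential kernel regression must cover an unknown function $f^\star$ however the covariates depend on the earlier responses. Its usefulness in decision-making is governed by its \emph{total width}, which is the sum over rounds $t\le T$ of the width of the interval for $f^\star(x_t)$ just before $x_t$ is sampled. For instance, the regret of an optimistic bandit algorithm is at most the total width of the bounds that it uses. If the covariates are known to be non-adaptive, a total width of order $\sqrt{T\gamma_T}$ is possible. The general-purpose bounds for adaptive covariates give $\gamma_T\sqrt T$.

Whether better confidence bounds can close this gap is a basic question about kernel bandits. \citet{vakili2021open} conjectured that the extra factor $\sqrt{\gamma_T}$ can be replaced by a function of the input dimension and $\ln T$. \citet{flynn2025tighter}, who constructed tighter bounds with the same rate, took the opposite view on the strength of a lower bound of \citet{lattimore2023lower}. That lower bound does not decide the matter. It concerns one interval at the end of one experiment, and a single wide interval can be repaired by sampling the point in question. Indeed, for Mat\'ern kernels, partitioning the domain improves the rate \citep{janz2020bandit} and can make it optimal \citep{vakili2023kernelized}. It was therefore conceivable that every smooth kernel on a low-dimensional domain admits confidence bounds with total width $\sqrt{T\gamma_T}$, up to logarithms.

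In this work, we show that this is false by a polynomial factor. Our main result, Thm.~\ref{thm:main}, applies to a stationary kernel on the circle and to the RBF kernel in polylogarithmic dimension. It holds for every method of constructing intervals, even if each bound only needs 90\% coverage at a single point and a single time. We also show that the obstruction is not confined to confidence bounds. If the action sets react to past rewards, then no bandit algorithm comes within a subpolynomial factor of $\sqrt{T\gamma_T}$, although all of the actions lie in a known set of at most $T$ points.

The proofs rest on one mechanism. When a domain has many more points than the kernel has effective dimensions, a function with a peak at one point must have small ripples at the others. In a fixed design, these ripples can be added up to locate the peak before it is sampled. We arrange the points in groups, each with an unknown level, and let the design occasionally abandon a group. If the probability of doing so depends on the residuals in the right way, then the selection bias in the surviving groups cancels the ripples. Each point then has to be learned separately.

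\section{PROBLEM STATEMENT}\label{sec:problem}

Let $k$ be a kernel on $\cX$ with reproducing kernel Hilbert space (RKHS) $\cH$. We observe
\[
y_t=f^\star(x_t)+\epsilon_t,\qquad t=1,\dots,T,
\]
where $\hn{f^\star}\le1$ and each $\epsilon_t$ is standard Gaussian and independent of the past and of $x_t$. A \emph{design} is a possibly randomised rule that chooses $x_t$ from the past. Lower bounds for this model also apply to the usual sub-Gaussian model, which contains it.

Let $l_t\le u_t$ be functions on $\cX$ that are computed from $x_1,y_1,\dots,x_t,y_t$. We call the upper bounds $u=(u_t)$ \emph{valid} if, for every $f^\star$ with $\hn{f^\star}\le 1$, every design, every $t<T$ and every $x\in\cX$,
\begin{equation}\label{eqn:valid}
\Prob[\,u_t(x)<f^\star(x)\,]\le 1/10.
\end{equation}
Validity of the lower bounds $l=(l_t)$ is defined symmetrically. This is much weaker than the anytime-valid and uniform coverage that a confidence sequence provides. The bounds may depend on $k$ and $T$. As usual, they are not told the design, and (\ref{eqn:valid}) must hold for each pairing of a function with a design. Our aim is to lower bound the total width
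\[
W_T:=\sum_{t=1}^T\big(u_{t-1}(x_t)-l_{t-1}(x_t)\big).
\]

\paragraph{Notation.} We write $[n]:=\{1,\dots,n\}$, and $\mathrm{TV}$ for total variation distance. Let $\bs K_t$ be the kernel matrix of $x_1,\dots,x_t$, and let $\mu_{\alpha,t}$ and $\rho^2_{\alpha,t}$ be the Gaussian process posterior mean and variance with regularisation $\alpha>0$. The maximum information gain is $\gamma_T(\alpha):=\sup_{x_1,\dots,x_T}\frac12\ln\det(\bs I+\bs K_T/\alpha)$, and $\gamma_T:=\gamma_T(1)$.

The analytic bound of \citet{flynn2025tighter} is our reference point. For every design, with probability at least $1-\delta$, for all $t$ and $x$,
\begin{equation}\label{eqn:reference}
|f^\star(x)-\mu_{\alpha,t}(x)|\le\tfrac{1}{\sqrt\alpha}\widetilde R_{\alpha,t}\,\rho_{\alpha,t}(x),
\qquad
\widetilde R_{\alpha,t}^2:=\ln\det(\bs I+\bs K_t/\alpha)+\alpha+2\ln\tfrac1\delta .
\end{equation}
We denote the resulting upper bound by $\bar u_t:=\mu_{\alpha,t}+\widetilde R_{\alpha,t}\rho_{\alpha,t}/\sqrt\alpha$.

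\section{RELATED WORK}

Confidence bounds for adaptive designs were given by \citet{srinivas2010gaussian}, \citet{abbasi2012online} and \citet{chowdhury2017kernelized}. The best general rates for KernelUCB come from tuning the regularisation \citep{whitehouse2023sublinear,flynn2025tighter}. For non-adaptive designs, the pointwise bounds of \citet{vakili2021optimal} have total width $\mathcal O(\sqrt{T\gamma_T})$. For action sets of polynomial size that are fixed in advance, SupKernelUCB \citep{valko2013finite} has regret $\sqrt{T\gamma_T}$ up to logarithms. See \citet{ma2026general} for the optimality of this rate.

\citet{khamaru2021near} and, in continuous time, \citet{lattimore2023lower} showed that adaptivity can inflate the error in one coordinate of a $d$-dimensional linear model by a factor of $\sqrt d$ (see also \citealp{lin2023statistical}). These results do not lower bound a sum of widths or a regret. Lower bounds for particular tunings of GP-UCB are given and surveyed by \citet{xu2026bellman}. The tightness of sequential confidence intervals is also the subject of a recent preprint by \citet{hu2026tight}, with which we have not made a detailed comparison.

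The closest result to our bound for arbitrary algorithms is due to \citet{jin2026nearly}. For linear rewards in $\R^d$ and adaptive action sets of size $K\le d$, the minimax regret is $K^{1/4}\sqrt{dT}$ up to logarithms. That theorem limits the size of each action set, but not the number of distinct actions, and its input dimension equals the rank of the kernel. It is therefore compatible with a rate of $\sqrt{T\gamma_T\ln|\cX|}$ on finite domains, and with a loss that is polynomial in the input dimension. Our results exclude both. To our knowledge, they are the first to do so.

Our construction borrows two ideas. Dropout that depends on a subject-level effect is a classical source of bias in longitudinal studies \citep{little1995modeling}, and informative missingness can be indistinguishable from missingness at random \citep{molenberghs2008every}. Rejection sampling that erases a small shift of a Gaussian is a standard device in lattice cryptography \citep{lyubashevsky2012lattice}. We apply this device repeatedly to a running posterior, so that the noise remains exactly Gaussian and independent.

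\section{LOWER BOUNDS FOR KERNEL REGRESSION}\label{sec:regression}

In this section, we describe a configuration of points on which adaptivity is costly, and the design that exploits it.

\subsection{Panels}

\begin{definition}\label{def:panel}
An \emph{$(n,S,\eta,A,G)$-panel} consists of a set $\cZ=\{z_{i,s}:i\in[n],s\in[S]\}$ of $nS$ points of $\cX$, a further point $z_0$, and functions $\psi_0,\dots,\psi_n$ and $(g_z)_{z\in\cZ}$ in $\cH$, such that:
\begin{enumerate}
\item[(i)] on $\cZ\cup\{z_0\}$, $\psi_0$ is the indicator of $z_0$, and $\psi_i$ is the indicator of \emph{group} $i$, which is $\{z_{i,1},\dots,z_{i,S}\}$;
\item[(ii)] $g_z(z)=1$, $g_z(z_0)=0$, and $|g_z(z')|\le\eta$ for all $z'\in\cZ\setminus\{z\}$;
\item[(iii)] $\hn{\psi_i}\le A$ for $i\in[n]$, $\hn{\psi_0}\le G$, and $\hn{g_z}\le G$ for $z\in\cZ$.
\end{enumerate}
\end{definition}

The function $g_z$ is a peak at $z$ with ripples of size $\eta$. Given a panel and a horizon $T$, we set
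\[
m:=\Big\lfloor\frac{T}{2nS}\Big\rfloor,\qquad
\Delta:=\frac{1}{100\sqrt m},\qquad
p:=\frac1{8S},\qquad
L:=\sqrt{2\ln(200nS)}.
\]
Each point of $\cZ$ will be sampled at most $m$ times, so a peak of height comparable to $\Delta$ cannot be detected from the responses at the peak itself. Throughout Secs.~\ref{sec:regression} and~\ref{sec:bandits}, we assume that the kernel has a panel with
\begin{equation}\label{eqn:standing}
T\ge2nS,\qquad n\ge16,\qquad S\ge(800L)^2,\qquad 400nA^2\le mS.
\end{equation}

\subsection{Steered Dropout}\label{sec:dropout}

Fix an \emph{offset} $o:\cZ\cup\{z_0\}\to\R$, and consider the following experiment. We draw $\theta_1,\dots,\theta_n$ independently from $\mathcal N(0,1/(mS))$. Initially, every group is active, and group $i$ has \emph{level} $\ell_i=\theta_i$. There are $S$ stages. Each stage begins with a \emph{review} of every active group, in which the group is either kept or dropped for good.

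A \emph{sampler} makes at most $T$ queries. At any time, it can query $z_0$ and observe $o(z_0)$ plus standard Gaussian noise. After the reviews of stage $s$, it can also query $z_{i,s}$ up to $m$ times for each active $i$, and observe $\ell_i+o(z_{i,s})$ plus noise. The \emph{transcript} consists of the outcomes of the reviews, the queries, the responses and the sampler's random seed. The sampler can be any rule that acts on the transcript so far.

If group $i$ has been queried $N_i$ times so far, let $\varphi_i$ be the Gaussian density with variance and mean
\[
v_i:=\frac1{mS+N_i},\qquad \hat\theta_i:=v_i\sum_{t:\ x_t\text{ in group }i}\big(y_t-o(x_t)\big).
\]
We consider two kinds of review. A \emph{blind review} keeps the group with probability $1-p$, independently of everything else, and does not change its level. A \emph{steered review} depends on a function $h:\cZ\to\R$. In stage $s$, it sets $b:=h(z_{i,s})-h(z_{i,s-1})$, with $h(z_{i,0}):=0$, and keeps group $i$ with probability
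\begin{equation}\label{eqn:keep}
\min\Big\{1,\ (1-p)\,\frac{\varphi_i(\ell_i+b)}{\varphi_i(\ell_i)}\Big\}.
\end{equation}
It then replaces $\ell_i$ by $\ell_i+b$.

If all reviews are blind, the mean response at $z_{i,s}$ is $\theta_i+o(z_{i,s})$. If all are steered, it is $\theta_i+h(z_{i,s})+o(z_{i,s})$. In both cases, conditionally on $\theta$, we have an ordinary regression experiment with a fixed regression function and independent Gaussian noise. The next lemma says that the extra term $h$ is invisible.

\begin{lemma}[Dropout lemma]\label{lem:dropout}
Suppose that $|h(z)|\le2\Delta/(LS^{3/2})$ for all $z\in\cZ$. For every offset and every sampler, the laws of the transcript under blind and under steered reviews are within $1/200$ in total variation.
\end{lemma}

The proof is in App.~\ref{app:dropout}. The rule (\ref{eqn:keep}) is chosen so that the new level of a surviving group again has posterior density $\varphi_i$. This only fails when the minimum in (\ref{eqn:keep}) equals $1$, which is rare if $|b|$ is somewhat smaller than $p\sqrt{v_i}$. Since $p\asymp1/S$ and $v_i\asymp1/(mS)$, this explains the power $S^{3/2}$. The number of groups enters the condition only through $L$. Thus the signal that is erased can have an energy $m\sum_zh(z)^2$ that is almost proportional to $n$.

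\subsection{Total Width}

We apply Lemma~\ref{lem:dropout} with $h$ equal to the ripples of a single peak of height $2\Delta$. This requires
\begin{equation}\label{eqn:onepeak}
\eta LS^{3/2}\le1,\qquad 6\Delta G\le1.
\end{equation}
Blind dropout with no peak then looks like steered dropout with a peak at any chosen point of $\cZ$. A valid upper bound has to allow for each of these peaks, which gives the following result (see App.~\ref{app:width}).

\begin{theorem}\label{thm:width}
Suppose that (\ref{eqn:standing}) and (\ref{eqn:onepeak}) hold. For all valid bounds $l\le u$, there exist $f^\star$ with $\hn{f^\star}\le1$ and a non-random sequence $x_1,\dots,x_T\in\cZ\cup\{z_0\}$ such that
\[
\E[W_T]\ge\sqrt{nST}/400.
\]
\end{theorem}

The design on which the intervals are wide is not itself adaptive. The width is forced by the adaptive designs that could have produced the same data.

\section{KERNEL BANDITS}\label{sec:bandits}

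In round $t$ of a kernel bandit problem, the learner is shown an action set $\cX_t\subseteq\cX$, plays $x_t\in\cX_t$ and receives $y_t$. Its cumulative regret is $r_{1:T}:=\sum_{t=1}^T\big(\max_{x\in\cX_t}f^\star(x)-f^\star(x_t)\big)$. An instance consists of $f^\star$ and a rule for generating the action sets. The action sets are \emph{oblivious} if they are fixed in advance, and \emph{adaptive} if they can depend on past actions and rewards.

\subsection{KernelUCB With Any Confidence Bounds}

Given upper bounds $u$, KernelUCB plays a maximiser of $u_{t-1}$ over $\cX_t$. We consider all valid bounds that are at least as tight as $\bar u$. Some restriction of this kind is needed for the question to be about confidence bounds, since adding an arbitrary bonus to a favoured action preserves validity.

\begin{theorem}\label{thm:ucb}
Suppose that (\ref{eqn:standing}) and (\ref{eqn:onepeak}) hold, and that the parameters $\alpha>0$ and $\delta\le1/10$ of $\bar u$ satisfy
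\begin{equation}\label{eqn:radius}
2\gamma_T(\alpha)+\alpha+2\ln\tfrac1\delta\le nS/160000.
\end{equation}
For every valid $u\le\bar u$, there exist $f^\star$ with $\hn{f^\star}\le1$ and oblivious action sets $\cX_t\subseteq\cZ\cup\{z_0\}$ of size at most two, on which KernelUCB has $\E[r_{1:T}]\ge\sqrt{nST}/400$.
\end{theorem}

In the proof (App.~\ref{app:width}), each panel point is offered against $z_0$, whose reward is higher by about $\Delta$ and is known accurately. KernelUCB cannot exclude a peak, so it usually plays the panel point.

\subsection{Arbitrary Algorithms}

To force regret on every algorithm, we hide one peak in every stage. The ripples of $S$ peaks with random signs are about $\sqrt S$ times as large as those of one peak, so we replace (\ref{eqn:onepeak}) by
\begin{equation}\label{eqn:manypeaks}
\eta L^2S^2\le1,\qquad 400S\Delta^2G^2\le1.
\end{equation}

\begin{theorem}\label{thm:minimax}
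Suppose that (\ref{eqn:standing}) and (\ref{eqn:manypeaks}) hold. For every algorithm, possibly randomised, there exist $f^\star$ with $\hn{f^\star}\le1$ and adaptive action sets $\cX_t\subseteq\cZ\cup\{z_0\}$ such that $\E[r_{1:T}]\ge\sqrt{nST}/12800$.
\end{theorem}

After the ripples have been erased, the learner faces a new $n$-armed bandit problem in each of the $S$ stages. The proof is in App.~\ref{app:minimax}.

\section{RATES FOR SPECIFIC KERNELS}\label{sec:rates}

It remains to find panels for which $nS$ is much larger than $\gamma_T$. The proofs for this section are in App.~\ref{app:rates}.

\subsection{The Linear Kernel}

In $\R^d$, we can spend half of the coordinates on groups and the other half on peaks. This gives $n\approx d/2$ and $\eta\approx d^{-1/2}$, so (\ref{eqn:onepeak}) allows $S\approx d^{1/3}$ and (\ref{eqn:manypeaks}) allows $S\approx d^{1/4}$.

\begin{theorem}\label{thm:linear}
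Let $k(x,x')=x^\top x'$ on the unit ball of $\R^d$. There is a constant $c>0$ such that the following hold for all large $d$ and all $T\ge800d^2$.
\begin{enumerate}
\item[(a)] There is a domain of at most $d^{4/3}$ points on which all valid bounds have $\E[W_T]\ge c\,d^{2/3}\sqrt{T/\ln d}$, for some $f^\star$ and some non-random design.
\item[(b)] There is a domain of at most $d^{5/4}$ points on which every algorithm has $\E[r_{1:T}]\ge c\,d^{5/8}\sqrt{T/\ln d}$, for some $f^\star$ and some adaptive action sets.
\end{enumerate}
\end{theorem}

On a domain of $K$ points, a separate Hoeffding interval for each point gives total width and regret $\mathcal O(\sqrt{KT\ln T})$. Both parts of Thm.~\ref{thm:linear} are therefore tight on their domains, up to logarithms. Without adaptivity, the rate on the same domains is $\sqrt{dT}$, up to logarithms.

\subsection{Smooth Kernels in Low Dimension}

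Fix $\beta>1$. The \emph{circle kernel} on $\cX=\R/\mathbb Z$ is
\begin{equation}\label{eqn:circle}
k(x,x')=1+\sum_{j\ge1}j^{-\beta}\cos\big(2\pi j(x-x')\big)+\sum_{j\ge2}j^{-\beta}\cos\big(2\pi\omega_j(x-x')\big),
\end{equation}
where $1\le\omega_j\le j^2$ are the integers from Lemma~\ref{lem:frequencies}. This kernel is stationary and does not depend on $T$. It is H\"older continuous, and it is $q$ times continuously differentiable if $\beta>2q+1$. Its eigenfunctions are the sines and cosines, which are uniformly bounded, and its $j$th eigenvalue is $\mathcal O(j^{-\beta})$. It therefore meets the standard polynomial eigendecay assumptions of \citet{vakili2021information}.

Our second example is the \emph{RBF kernel} $k(x,x')=\exp(-\Vert x-x'\Vert_2^2/2)$ on the unit ball of $\R^d$, with $d=\lceil(\ln T)^{\beta/(\beta-1)}\rceil$. Here, any polynomial in $d$ is polylogarithmic in $T$.

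Both kernels satisfy $\gamma_T\le T^{1/\beta+o(1)}$ (Lemma~\ref{lem:gain}), so
\[
\sqrt{T\gamma_T}\le T^{\frac12+\frac1{2\beta}+o(1)}.
\]
Our main result is stated in terms of the exponents
\[
e_1(\beta):=\frac{2\beta-1}{(\beta+1)(3\beta-2)},\qquad
e_2(\beta):=\frac{5\beta-2}{4(\beta+1)(2\beta-1)}.
\]
They satisfy $e_1(\beta)>\frac1{2\beta}$ for $\beta>2$, and $e_2(\beta)>\frac1{2\beta}$ for $\beta>2+\sqrt2$.

\begin{theorem}\label{thm:main}
Fix $\beta>1$ and $\varepsilon>0$, and let $k$ be the circle kernel or the RBF kernel above. The following hold for all sufficiently large $T$.
\begin{enumerate}
\item[(a)] All valid bounds have $\E[W_T]\ge T^{\frac12+e_1(\beta)-\varepsilon}$, for some $f^\star$ and some non-random design.
\item[(b)] Let $\bar u$ have $\alpha=T^{1/(\beta+1)}$ and $\delta\in[1/T,1/10]$. With any valid $u\le\bar u$, KernelUCB has $\E[r_{1:T}]\ge T^{\frac12+e_1(\beta)-\varepsilon}$, for some $f^\star$ and some oblivious action sets of size at most two.
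\item[(c)] Every algorithm has $\E[r_{1:T}]\ge T^{\frac12+e_2(\beta)-\varepsilon}$, for some $f^\star$ and some adaptive action sets.
\end{enumerate}
In each case $\hn{f^\star}\le1$, and all covariates and actions lie in a set of at most $T$ points that is known in advance.
\end{theorem}

The value of $\alpha$ in (b) is the one that gives the best known rate for KernelUCB. Tab.~\ref{tab:rates} compares Thm.~\ref{thm:main} with the known upper bounds. For $\beta>2$, the factor $\sqrt{\gamma_T}$ in the standard confidence bounds cannot be replaced by any polynomial in the input dimension and $\ln T$. This remains true if we change the estimator, and if we only ask for the improvement on average over the rounds. For $\beta>2+\sqrt2$, the guarantee of SupKernelUCB cannot be extended to adaptive action sets by any algorithm. In particular, partitioning methods need their assumption that the eigenvalues shrink on small subdomains, since eigendecay on the whole domain is not enough.

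\begin{table}[t]
\centering
\caption{Exponents $e$ in rates of the form $T^{1/2+e\pm o(1)}$. The last column is the limit of $\beta e$ as $\beta\to\infty$, which can be read as a power of $\gamma_T$.}\label{tab:rates}
\medskip
\begin{tabular}{llccc}
\toprule
& & $e$ & $\beta=6$ & Limit\\
\midrule
No adaptivity: total width and regret & upper bound & $1/(2\beta)$ & $0.083$ & $1/2$\\
Adaptive action sets: regret of any algorithm & Thm.~\ref{thm:main}(c) & $e_2(\beta)$ & $0.091$ & $5/8$\\
Valid bounds: total width and KernelUCB regret & Thm.~\ref{thm:main}(a,b) & $e_1(\beta)$ & $0.098$ & $2/3$\\
The bounds in (\ref{eqn:reference}): total width and regret & upper bound & $1/(\beta+1)$ & $0.143$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSION}

We proved that a polynomial part of the gap between $\sqrt{T\gamma_T}$ and $\gamma_T\sqrt T$ is unavoidable, even for smooth kernels on domains of negligible dimension. Tighter confidence bounds cannot make KernelUCB order-optimal for general kernels with changing action sets. When the action sets are adaptive, no other algorithm attains $\sqrt{T\gamma_T}$ either.

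Our results have several limitations. We have not determined the worst-case exponent over all domains of polynomial size. For the total width, the power of $\gamma_T$ lies between $2/3$ and $1$. Thm.~\ref{thm:main} gives no separation when $\beta\le2$, and it does not apply to Mat\'ern kernels or to the RBF kernel in fixed dimension. Our regret bounds use changing action sets, so they do not address a fixed action set. Finally, the steered designs are tailored to $f^\star$. The usual definition of validity covers such designs, but a statistician who is told the sampling rule is not bound by our theorems.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori(2012)]{abbasi2012online}
Abbasi-Yadkori, Y. (2012). \emph{Online learning for linearly parametrized control problems}. PhD thesis, University of Alberta.

\bibitem[Auer et~al.(2002)]{auer2002nonstochastic}
Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R.~E. (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77.

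\bibitem[Chowdhury and Gopalan(2017)]{chowdhury2017kernelized}
Chowdhury, S.~R. and Gopalan, A. (2017). On kernelized multi-armed bandits. In \emph{International Conference on Machine Learning}.

\bibitem[Flynn and Reeb(2025)]{flynn2025tighter}
Flynn, H. and Reeb, D. (2025). Tighter confidence bounds for sequential kernel regression. In \emph{International Conference on Artificial Intelligence and Statistics}. arXiv:2403.12732.

\bibitem[Hu and Simchi-Levi(2026)]{hu2026tight}
Hu, H. and Simchi-Levi, D. (2026). Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.

\bibitem[Janz et~al.(2020)]{janz2020bandit}
Janz, D., Burt, D., and Gonz\'alez, J. (2020). Bandit optimisation of functions in the Mat\'ern kernel RKHS. In \emph{International Conference on Artificial Intelligence and Statistics}.

\bibitem[Jin(2026)]{jin2026nearly}
Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

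\bibitem[Khamaru et~al.(2021)]{khamaru2021near}
Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M.~J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

\bibitem[Lattimore(2023)]{lattimore2023lower}
Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. In \emph{Conference on Learning Theory}.

\bibitem[Lin et~al.(2023)]{lin2023statistical}
Lin, L., Ying, M., Ghosh, S., Khamaru, K., and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532.

\bibitem[Little(1995)]{little1995modeling}
Little, R. J.~A. (1995). Modeling the drop-out mechanism in repeated-measures studies. \emph{Journal of the American Statistical Association}, 90(431):1112--1121.

\bibitem[Lyubashevsky(2012)]{lyubashevsky2012lattice}
Lyubashevsky, V. (2012). Lattice signatures without trapdoors. In \emph{EUROCRYPT}.

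\bibitem[Ma and Scarlett(2026)]{ma2026general}
Ma, C. and Scarlett, J. (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

\bibitem[Molenberghs et~al.(2008)]{molenberghs2008every}
Molenberghs, G., Beunckens, C., Sotto, C., and Kenward, M.~G. (2008). Every missingness not at random model has a missingness at random counterpart with equal fit. \emph{Journal of the Royal Statistical Society, Series B}, 70(2):371--388.

\bibitem[Srinivas et~al.(2010)]{srinivas2010gaussian}
Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. In \emph{International Conference on Machine Learning}.

\bibitem[Vakili et~al.(2021a)]{vakili2021optimal}
Vakili, S., Bouziani, N., Jalali, S., Bernacchia, A., and Shiu, D. (2021a). Optimal order simple regret for Gaussian process bandits. arXiv:2108.09262.

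\bibitem[Vakili et~al.(2021b)]{vakili2021information}
Vakili, S., Khezeli, K., and Picheny, V. (2021b). On information gain and regret bounds in Gaussian process bandits. In \emph{International Conference on Artificial Intelligence and Statistics}.

\bibitem[Vakili et~al.(2021c)]{vakili2021open}
Vakili, S., Scarlett, J., and Javidi, T. (2021c). Open problem: Tight online confidence intervals for RKHS elements. In \emph{Conference on Learning Theory}.

\bibitem[Vakili and Olkhovskaya(2023)]{vakili2023kernelized}
Vakili, S. and Olkhovskaya, J. (2023). Kernelized reinforcement learning with order optimal regret bounds. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Valko et~al.(2013)]{valko2013finite}
Valko, M., Korda, N., Munos, R., Flaounas, I., and Cristianini, N. (2013). Finite-time analysis of kernelised contextual bandits. In \emph{Uncertainty in Artificial Intelligence}.

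\bibitem[Whitehouse et~al.(2023)]{whitehouse2023sublinear}
Whitehouse, J., Wu, Z.~S., and Ramdas, A. (2023). On the sublinear regret of GP-UCB. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Xu(2026)]{xu2026bellman}
Xu, Y. (2026). Bellman-sufficient information complexity. arXiv:2606.11171.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:dropout}}\label{app:dropout}

\begin{proof}
Number the $nS$ possible reviews in the order in which they occur, where the review of an inactive group does nothing. For $0\le j\le nS$, let $\mathsf H_j$ be the experiment in which the first $j$ reviews are blind and the others are steered. It suffices to show that the transcripts of $\mathsf H_{j-1}$ and $\mathsf H_j$ are within $e^{-L^2/2}=1/(200nS)$ in total variation.

Define the \emph{state} to be the transcript together with the levels of the active groups. After review $j$, the two experiments evolve from the state by the same rules. We therefore only need to compare the laws of the state immediately after review $j$.

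Before review $j$, the two experiments agree, all reviews have been blind, and $\ell_i=\theta_i$ for every $i$. The choices made by the sampler and by the blind reviews contribute factors to the likelihood that do not involve $\theta$. By Gaussian conjugacy, given the transcript, the levels are independent and $\ell_i$ has density $\varphi_i$.

Condition on this transcript, and suppose that review $j$ concerns an active group $i$. The other levels are unaffected by the review and independent of its outcome. On the event that group $i$ is kept, its new level has sub-probability density
\[
(1-p)\varphi_i(\ell)\quad\text{in }\mathsf H_j,
\qquad\qquad
\min\{\varphi_i(\ell-b),\,(1-p)\varphi_i(\ell)\}\quad\text{in }\mathsf H_{j-1}.
\]
The second expression is obtained by multiplying (\ref{eqn:keep}) by $\varphi_i(\ell_i)$ and substituting $\ell=\ell_i+b$. In both experiments, the remaining mass belongs to the single outcome in which the group is dropped. The total variation distance between the states is therefore
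\begin{equation}\label{eqn:deficit}
\int\big[(1-p)\varphi_i(\ell)-\varphi_i(\ell-b)\big]_+\,\mathrm d\ell
\ \le\ \Prob_{\ell\sim\varphi_i}\Big[\ln\frac{\varphi_i(\ell-b)}{\varphi_i(\ell)}<-p\Big],
\end{equation}
where we used $\ln(1-p)\le-p$. If $b=0$, this is zero. Otherwise, the logarithm in (\ref{eqn:deficit}) has the law of $\kappa\zeta-\kappa^2/2$, where $\zeta\sim\mathcal N(0,1)$ and $\kappa:=|b|/\sqrt{v_i}$. Since $N_i\le mS$ and $|b|\le4\Delta/(LS^{3/2})$,
\[
\kappa\le\frac{4\Delta\sqrt{2mS}}{LS^{3/2}}=\frac{4\sqrt2}{100LS}\le\frac1{16LS}=\frac p{2L}.
\]
In particular, $\kappa^2/2\le p/2$. The event in (\ref{eqn:deficit}) thus implies $\zeta<-p/(2\kappa)\le-L$, which has probability at most $e^{-L^2/2}$.
\end{proof}

\section{Generic Lower Bounds}

This section contains the proofs of Thms.~\ref{thm:width}, \ref{thm:ucb} and~\ref{thm:minimax}. Since $m\ge T/(4nS)$, we have
\begin{equation}\label{eqn:scale}
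nSm\Delta=nS\sqrt m/100\ge\sqrt{nST}/200.
\end{equation}

\subsection{Useful Lemmas}

\begin{lemma}\label{lem:good}
The event $\cG:=\{\max_i|\theta_i|\le\Delta/8,\ \hn{\sum_{i=1}^n\theta_i\psi_i}\le1/2\}$ has probability at least $0.98$.
\end{lemma}

\begin{proof}
By (\ref{eqn:standing}), $L/\sqrt{mS}\le\Delta/8$, so the first inequality fails with probability at most $2ne^{-L^2/2}\le0.01$. Also $\E\hn{\sum_i\theta_i\psi_i}^2\le nA^2/(mS)\le1/400$, so the second fails with probability at most $0.01$ by Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:shift}
Under blind reviews, changing the offset by $a$ at one point of $\cZ$ changes the law of the transcript by at most $|a|\sqrt m/2$ in total variation.
\end{lemma}

\begin{proof}
Condition on $\theta$. The point is queried at most $m$ times, so by the chain rule the Kullback--Leibler divergence between the transcripts is at most $ma^2/2$. Apply Pinsker's inequality and average over $\theta$.
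\end{proof}

\subsection{Proof of Theorems \ref{thm:width} and \ref{thm:ucb}}\label{app:width}

\begin{proof}
We use the same schedule for both theorems. In the first $T_0:=T-nSm\ge T/2$ rounds, the action set is $\{z_0\}$. The remaining rounds form $S$ stages, each with $n$ blocks of $m$ rounds. In block $i$ of stage $s$, the action set is $\{z_0,z_{i,s}\}$ if group $i$ is active, and $\{z_0\}$ otherwise. For Thm.~\ref{thm:width}, the sampler queries the panel point whenever there is one. For Thm.~\ref{thm:ucb}, the sampler is KernelUCB.

Let $\Prob_0$ be the experiment with blind reviews and offset $\Delta\psi_0$. Its regression function is
\[
f_0:=\Delta\psi_0+\sum_{i=1}^n\theta_i\psi_i.
\]
Fix a round $t$ in block $i$ of stage $s$, and let $z:=z_{i,s}$. We first show that
\begin{equation}\label{eqn:high}
\Prob_0\big[u_{t-1}(z)<\tfrac{15}8\Delta\big]\le0.14.
\end{equation}
Let $\Prob_z$ be the experiment with steered reviews in which the offset is $\Delta$ at $z_0$, $2\Delta$ at $z$ and zero elsewhere, and in which $h(z)=0$ and $h=2\Delta g_z$ on $\cZ\setminus\{z\}$. Its regression function is $f_z:=f_0+2\Delta g_z$. By (\ref{eqn:onepeak}), $|h|\le2\Delta\eta\le2\Delta/(LS^{3/2})$. Lemmas~\ref{lem:dropout} and~\ref{lem:shift} show that the transcripts under $\Prob_z$ and $\Prob_0$ are within $1/200+\Delta\sqrt m\le0.02$ in total variation.

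On $\cG$, both $\hn{f_0}$ and $\hn{f_z}$ are at most $1/2+3\Delta G\le1$, and $f_z(z)\ge\frac{15}8\Delta$. For each fixed $\theta$, the steered reviews and the sampler together form a design. Applying (\ref{eqn:valid}) for each $\theta$ in $\cG$ gives $\Prob_z[u_{t-1}(z)<\frac{15}8\Delta]\le0.1+0.02$. This proves (\ref{eqn:high}).

Let $B_t$ be the event that $\cG$ holds, group $i$ is active in stage $s$, and $u_{t-1}(z)\ge\frac{15}8\Delta$. Since $Sp=1/8$,
\[
\Prob_0[B_t]\ge1-0.02-0.125-0.14>0.7.
\]

\emph{Total width.} On $\cG$ we have $f_0(z)\le\Delta/8$. By the validity of $l$, the event $B_t\cap\{l_{t-1}(z)\le\Delta/8\}$ has probability at least $0.6$. On this event, $x_t=z$ and the width in round $t$ is at least $\frac74\Delta$. All widths are non-negative. Summing over the last $nSm$ rounds gives $\E_0[\mathbb I_\cG W_T]\ge nSm\Delta/2$.

\emph{Regret.} The first $T_0$ covariates equal $z_0$, so $\rho^2_{\alpha,t-1}(z_0)/\alpha\le1/T_0\le2/T$. For each $\theta$ in $\cG$, (\ref{eqn:reference}) and (\ref{eqn:radius}) show that, with probability at least $0.9$,
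\[
u_{t-1}(z_0)\le\bar u_{t-1}(z_0)\le\Delta+2\sqrt{\frac{nS}{160000}}\sqrt{\frac2T}\le\Delta+\frac1{200\sqrt m}=\frac32\Delta.
\]
This inequality and $B_t$ hold together with probability at least $0.6$. KernelUCB then plays $z$, and its regret in round $t$ is $\Delta-\theta_i\ge\frac78\Delta$. Summing gives $\E_0[\mathbb I_\cG r_{1:T}]\ge nSm\Delta/2$.

In both cases, the blind reviews can be drawn before the first round. There is therefore a value of $\theta$ in $\cG$, and an outcome of these reviews, for which the conditional expectation is at least $nSm\Delta/2$. These fix $f^\star=f_0$ and the design or the action sets. Eq.~(\ref{eqn:scale}) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

Within each stage, we use the usual change of measure for a single good arm \citep{auer2002nonstochastic}.

\begin{proof}
Each stage lasts for $M:=\lfloor nm/4\rfloor$ rounds. Since $n\ge16$, we have $M-m\ge nm/8$. During stage $s$, the action set consists of $z_0$ and of those $z_{i,s}$ whose group is active and which have been played fewer than $m$ times. After the last stage, it is $\{z_0\}$. This rule and the algorithm together form a sampler.

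Independently of each other and of $\theta$, draw $I_1,\dots,I_S$ uniformly from $[n]$ and $\xi_1,\dots,\xi_S$ uniformly from $\{-1,1\}$. Write $z_s^\star:=z_{I_s,s}$, and let
\[
f^\star:=\sum_{i=1}^n\theta_i\psi_i+\Delta\sum_{s=1}^S\xi_sg_{z_s^\star},
\qquad
h(z):=\Delta\sum_{s:\,z_s^\star\ne z}\xi_sg_{z_s^\star}(z).
\]
Let the offset be $\xi_s\Delta$ at each $z_s^\star$ and zero elsewhere. We write $\Prob$ for the experiment with steered reviews, whose regression function is $f^\star$, and $\mathbb Q$ for the experiment with blind reviews and the same offset.

Let $\cE$ be the event, determined by $(I,\xi)$, that
\[
\max_{z\in\cZ}|h(z)|\le\Delta\eta L\sqrt S
\qquad\text{and}\qquad
\Big\Vert\Delta\sum_s\xi_sg_{z_s^\star}\Big\Vert_\cH\le\frac12.
\]
By Hoeffding's inequality, the first condition fails with probability at most $2nSe^{-L^2/2}=0.01$. The second fails with probability at most $4S\Delta^2G^2\le0.01$. On $\cE$, (\ref{eqn:manypeaks}) gives $|h|\le\Delta/(LS^{3/2})\le\Delta/8$. Hence Lemma~\ref{lem:dropout} applies for each value of $(I,\xi)$ in $\cE$. On $\cE\cap\cG$, we also have $\hn{f^\star}\le1$.

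Fix $s$. Let $F_s$ be the event that group $I_s$ is active in stage $s$ and that $z_s^\star$ is played fewer than $m$ times. Let $\mathbb Q_s$ be $\mathbb Q$ with the offset at $z_s^\star$ set to zero. Under $\mathbb Q_s$, the pair $(I_s,\xi_s)$ is independent of the transcript. The expected fraction of inactive groups is at most $1/8$, and at most $M/m\le n/4$ panel points are played $m$ times in stage $s$. Therefore $\mathbb Q_s[F_s\mid\xi_s=1]\ge5/8$. By Lemma~\ref{lem:shift}, applied conditionally on $(I,\xi)$,
\[
\mathbb Q[F_s\cap\{\xi_s=1\}]\ge\tfrac12\big(\tfrac58-\tfrac1{200}\big)=0.31.
\]
We now intersect with $\cE$, apply Lemma~\ref{lem:dropout}, and then intersect with $\cG$. This gives
\[
\Prob[F_s\cap\{\xi_s=1\}\cap\cE\cap\cG]\ge0.31-0.02-0.005-0.02\ge\tfrac14.
\]
On this event, $z_s^\star$ is available throughout stage $s$ and $f^\star(z_s^\star)\ge\frac34\Delta$. Every other action in the stage has mean reward at most $\frac14\Delta$. The regret in the stage is thus at least $(M-m)\Delta/2\ge nm\Delta/16$. Summing over the stages and using (\ref{eqn:scale}),
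\[
\E[\mathbb I_{\cE\cap\cG}\,r_{1:T}]\ge nSm\Delta/64\ge\sqrt{nST}/12800.
\]
Some value of $(\theta,I,\xi)$ in $\cE\cap\cG$ has at least this conditional expected regret. For that value, $f^\star$ is fixed, and the steered reviews define a randomised rule that generates the action sets from past actions and rewards.
\end{proof}

\section{Lower Bounds for Specific Kernels}\label{app:rates}

Throughout this section, $o(1)$ refers to $T\to\infty$ with $\beta$ and all exponents fixed. We use a standard fact: if $k(x,x')=\sum_j\phi_j(x)\phi_j(x')$, then $\hn{\sum_jc_j\phi_j}^2\le\sum_jc_j^2$. For the RBF kernel, the features $\phi_j$ are $e^{-\Vert x\Vert_2^2/2}x^{\bs\nu}/\sqrt{\bs\nu!}$, where $\bs\nu$ ranges over multi-indices.

For the RBF kernel and $a>0$, define $q(a):=\lfloor a(\beta-1)\ln T/\ln\ln T\rfloor$. With $q=q(a)$, we have $d/q=(\ln T)^{1/(\beta-1)+o(1)}$, and $C^q=T^{o(1)}$ for every constant $C>0$. The inequalities $(N/q)^q\le\binom Nq\le(eN/q)^q$ and $(q/e)^q\le q!\le q^q$ then give
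\begin{equation}\label{eqn:asymptotics}
q!,\ (2q)^q=T^{a(\beta-1)+o(1)},
\qquad\qquad
\binom{\lfloor d/2\rfloor}q,\ \binom{d+q}q=T^{a+o(1)}.
\end{equation}

\subsection{Useful Lemmas}

\begin{lemma}\label{lem:vectors}
For $K\ge2$ and $N\ge1$, there are $K$ unit vectors in $\R^N$ whose pairwise inner products are at most $2\sqrt{\ln(K)/N}$ in absolute value.
\end{lemma}

\begin{proof}
Draw the vectors independently and uniformly from $\{\pm N^{-1/2}\}^N$. By Hoeffding's inequality, each of the fewer than $K^2/2$ pairs violates the bound with probability at most $2/K^2$.
\end{proof}

\begin{lemma}\label{lem:frequencies}
There are integers $1\le\omega_j\le j^2$, for $j\ge2$, such that for every $J\in\{1,2,4,\dots\}$ and every integer $N$ that is not a multiple of $J^2$,
\[
\Big|\frac1J\sum_{j=J+1}^{2J}\cos\big(2\pi\omega_jN/J^2\big)\Big|\le\sqrt{\frac{2\ln(2J^2)}J}.
\]
\end{lemma}

\begin{proof}
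Treat each $J$ separately, and draw $\omega_{J+1},\dots,\omega_{2J}$ independently and uniformly from $[J^2]$. For each non-zero residue $N$ modulo $J^2$, the cosines have mean zero, so the bound fails with probability at most $1/J^2$ by Hoeffding's inequality. There are only $J^2-1$ such residues.
\end{proof}

\begin{lemma}\label{lem:gain}
Both kernels in Thm.~\ref{thm:main} satisfy $\gamma_T\le T^{1/\beta+o(1)}$ and $\gamma_T(T^{1/(\beta+1)})\le T^{1/(\beta+1)+o(1)}$. The $j$th eigenvalue of the circle kernel is $\mathcal O(j^{-\beta})$.
\end{lemma}

\begin{proof}
Suppose that $k=k'+k''$, where $k'$ is a kernel of rank at most $D$ and $k''$ is a kernel with $k''(x,x)\le\tau$. By the concavity of $\ln\det$, the corresponding kernel matrices satisfy
\[
\ln\det(\bs I+\bs K_T/\alpha)\le\ln\det(\bs I+\bs K_T'/\alpha)+\mathrm{tr}(\bs K_T'')/\alpha.
\]
For $\alpha\ge1$, this gives $\gamma_T(\alpha)=\mathcal O(D\ln T+T\tau/\alpha)$.

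Fix $a>0$. For the circle kernel, truncating both sums in (\ref{eqn:circle}) at $J$ gives $D\le4J+1$ and $\tau=\mathcal O(J^{1-\beta})$, and we take $J=\lceil T^a\rceil$. For the RBF kernel, keeping the features of degree at most $q=q(a)$ gives $D=\binom{d+q}q$ and $\tau\le1/q!$. In both cases,
\[
\gamma_T(\alpha)\le T^{a+o(1)}+T^{1-a(\beta-1)+o(1)}/\alpha.
\]
The choices $a=1/\beta$ and $a=1/(\beta+1)$ prove the first claim. The same truncation shows that the eigenvalues of the circle kernel after the first $4J+1$ sum to $\mathcal O(J^{1-\beta})$. Hence eigenvalue number $5J+1$ is $\mathcal O(J^{-\beta})$.
\end{proof}

\begin{lemma}\label{lem:panels}
Fix $a_1,a_2,a_3>0$ with $a_1+a_2<2a_3$. For large $T$, both kernels in Thm.~\ref{thm:main} have a panel with
\[
n=T^{a_1+o(1)},\quad S=T^{a_2+o(1)},\quad\eta^2\le T^{-a_3+o(1)},\quad A^2\le T^{a_1(\beta-1)+o(1)},\quad G^2\le T^{a_3(\beta-1)+o(1)}.
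\]
\end{lemma}

\begin{proof}
\emph{The circle kernel.} Let $n$, $S$ and $J$ be powers of two within a factor of two of $T^{a_1}$, $T^{a_2}$ and $T^{a_3}$. For large $T$, $4nS$ divides $J^2$. Let
\[
z_{i,s}:=\frac{i-1}{2n}+\frac{s-1}{4nS},\qquad z_0:=\frac34.
\]
Fix a smooth function $\chi$ that equals $1$ on $[0,\frac12]$ and is supported in $[-\frac14,\frac34]$. Let $\psi_0$ and $\psi_i$ be the periodisations of $\chi(8x-6)$ and $\chi(2nx-i+1)$. These satisfy Def.~\ref{def:panel}(i). The $j$th Fourier coefficient of $\psi_i$, for $i\ge1$, is $\mathcal O(n^{-1}(1+|j|/n)^{-\beta-1})$. Using only the first two terms of (\ref{eqn:circle}), we obtain
\[
\hn{\psi_i}^2=\mathcal O\Big(\sum_{j\ge0}(1+j)^\beta n^{-2}(1+j/n)^{-2\beta-2}\Big)=\mathcal O(n^{\beta-1}),
\]
and similarly $\hn{\psi_0}=\mathcal O(1)$. Next, define
\[
\tilde g_z(x):=\frac1J\sum_{j=J+1}^{2J}\cos\big(2\pi\omega_j(x-z)\big),\qquad g_z:=\tilde g_z-\tilde g_z(z_0)\psi_0.
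\]
The difference between two points of $\cZ$ is a multiple of $1/J^2$. By Lemma~\ref{lem:frequencies}, Def.~\ref{def:panel}(ii) holds with $\eta^2=2\ln(2J^2)/J$. Using the last term of (\ref{eqn:circle}), $\hn{\tilde g_z}^2\le J^{-2}\sum_{j=J+1}^{2J}j^\beta\le2^\beta J^{\beta-1}$. Since $|\tilde g_z(z_0)|\le1$, we can take $G^2=\mathcal O(J^{\beta-1})$.

\emph{The RBF kernel.} Let $N:=\lfloor d/2\rfloor$, $q:=q(a_1)$, $q':=q(a_3)$, $n:=\binom Nq$ and $S:=\lceil T^{a_2}\rceil$. Write $x^{(1)},x^{(2)}\in\R^N$ for the first two blocks of $N$ coordinates of $x$. Let $U_1,\dots,U_n$ be the subsets of $[N]$ of size $q$, and let $w_{i,s}\in\R^N$ be the $nS$ unit vectors from Lemma~\ref{lem:vectors}. We set $z_0:=0$, and we let $z_{i,s}$ be the unit vector with
\[
z_{i,s}^{(1)}=\bs 1_{U_i}/\sqrt{2q},\qquad z_{i,s}^{(2)}=w_{i,s}/\sqrt2.
\]
With $E(x):=e^{-\Vert x\Vert_2^2/2}$, define
\[
\psi_0(x):=(1-\Vert x\Vert_2^2)E(x),\quad
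\psi_i(x):=\sqrt e\,(2q)^{q/2}E(x)\prod_{j\in U_i}x_j,\quad
g_{z_{i,s}}(x):=\sqrt e\,E(x)\big(\sqrt2\,w_{i,s}^\top x^{(2)}\big)^{q'}.
\]
These satisfy Def.~\ref{def:panel}(i) and (ii), with
\[
\eta^2=\big(4\ln(nS)/N\big)^{q'}=(\ln T)^{-q'(1/(\beta-1)+o(1))}=T^{-a_3+o(1)}.
\]
Expanding in the features gives $\hn{\psi_0}^2\le1+2d$, $\hn{\psi_i}^2\le e(2q)^q$ and $\hn{g_z}^2\le e\,2^{q'}q'!$. The claim now follows from (\ref{eqn:asymptotics}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}

\begin{proof}
Let $n:=\lfloor(d-1)/2\rfloor$, and work in a subspace $\R\times\R^n\times\R^n$ of $\R^d$. Let $w_{i,s}\in\R^n$ be given by Lemma~\ref{lem:vectors}, and let $\bs e_i$ be the standard basis vectors. We take $z_0:=(1,0,0)$ and $z_{i,s}:=(0,\bs e_i,w_{i,s})/\sqrt2$. Let $\psi_0$, $\psi_i$ and $g_{z_{i,s}}$ be the linear functions with weights $(1,0,0)$, $\sqrt2(0,\bs e_i,0)$ and $\sqrt2(0,0,w_{i,s})$. For $S\le d$, this is a panel with $A=G=\sqrt2$, $\eta=\mathcal O(\sqrt{\ln(d)/d})$ and $L=\mathcal O(\sqrt{\ln d})$.

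Take $S=\lfloor d^{1/3}/\ln d\rfloor$ for (a), and $S=\lfloor d^{1/4}/\ln d\rfloor$ for (b). Since $T\ge800d^2\ge3200n^2$, we have $mS\ge T/(4n)\ge800n$, so (\ref{eqn:standing}) holds for large $d$. It also follows that $m\ge S$, which gives the second inequalities in (\ref{eqn:onepeak}) and (\ref{eqn:manypeaks}). Finally, $\eta LS^{3/2}$ in case (a) and $\eta L^2S^2$ in case (b) are both $\mathcal O(1/\sqrt{\ln d})$. Thms.~\ref{thm:width} and~\ref{thm:minimax} now give the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Take a panel from Lemma~\ref{lem:panels} with $a_1+a_2<1$. For large $T$, it has at most $T$ points. We also have $L=T^{o(1)}$, $mS=T^{1-a_1+o(1)}$ and $\Delta^2=T^{a_1+a_2-1+o(1)}$. Therefore, for large $T$,
\begin{align*}
\text{(\ref{eqn:standing}) holds}&\quad\text{if }a_1(\beta+1)<1,\\
\text{(\ref{eqn:onepeak}) holds}&\quad\text{if }3a_2<a_3\text{ and }a_1+a_2+a_3(\beta-1)<1,\\
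\text{(\ref{eqn:manypeaks}) holds}&\quad\text{if }4a_2<a_3\text{ and }a_1+2a_2+a_3(\beta-1)<1.
\end{align*}
Each generic lower bound is a constant multiple of $\sqrt{nST}=T^{(1+a_1+a_2)/2+o(1)}$. Fix a small $\iota>0$, and let $a_1:=(1-\iota)/(\beta+1)$.

For (a) and (b), choose
\[
a_3:=\frac{3\beta}{(\beta+1)(3\beta-2)},\qquad a_2:=(1-\iota)\frac{a_3}3.
\]
Then $a_1+a_2+a_3(\beta-1)<\frac1{\beta+1}+a_3(\beta-\frac23)=1$. Since $a_3>\frac1{\beta+1}$, we also have $a_1+a_2<2a_3$. Moreover, $(a_1+a_2)/2=(1-\iota)e_1(\beta)$. Thm.~\ref{thm:width} gives (a) when $\iota$ is small enough. For small $\iota$, we have $a_1+a_2>\frac1{\beta+1}$, so Lemma~\ref{lem:gain} shows that (\ref{eqn:radius}) holds for large $T$. Thm.~\ref{thm:ucb} then gives (b).

For (c), choose
\[
a_3:=\frac{2\beta}{(\beta+1)(2\beta-1)},\qquad a_2:=(1-\iota)\frac{a_3}4.
\]
Then $a_1+2a_2+a_3(\beta-1)<\frac1{\beta+1}+a_3(\beta-\frac12)=1$, and again $a_1+a_2<2a_3$. Now $(a_1+a_2)/2=(1-\iota)e_2(\beta)$, and Thm.~\ref{thm:minimax} gives (c) when $\iota$ is small enough.
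\end{proof}

\end{document}
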